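# The Optimal Time Before Divergence of Smooth Transferred Models under Random Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transferred dynamic model is useful for planning only until its open-loop prediction leaves the true trajectory. We determine how long this can be postponed with $N$ steps of noisy target data. The target is an unknown $C^s$ perturbation, $s>1$, of a known source with $d$ state and action coordinates. Actions are random and start states are known. The source is locally invertible and controllable, and its growth rates do not depend on the initial state or direction. The rates below hold to any prescribed precision in the exponent or leading constant, once the perturbation and the tolerance are small enough.

Let $\lambda$ be the Lyapunov exponent of the source and $\Lambda$ its moment Lyapunov function. If $\lambda<0$ and $\Lambda$ has a positive root $\kappa$, the optimal time before divergence is $N^{\kappa s/(\min(\kappa,2)s+d)}$, while single transitions allow only $N^{\kappa s/(2s+d)}$. If $\lambda>0$, the two times are $\frac{s}{d\lambda}\log N$ and $\frac{s}{(2s+d)\lambda}\log N$. In both cases trajectories improve the rate exactly when $\Lambda(2)>0$, and globally optimized trajectory fine-tuning is then optimal. We also find the rate for every logarithmic training length.

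## I. Introduction

Schramm, Sintov and Boularias [1] transfer a dynamic model between two robotic hands and judge it by its *time before divergence*. They attribute early divergence to large Lyapunov exponents. They also observe that fine-tuning on trajectories beats fine-tuning on single steps, although the system is Markovian. This leaves two questions. What horizon can a given amount of target data buy? And why should trajectories help when single transitions already determine the system?

We answer both for a nonparametric class of targets near the source, under the assumptions of Sections II and IV. The answer involves the moment Lyapunov function $\Lambda(p)$, which is the growth rate of the $p$-th moment of a small perturbation. With training trajectories of length $a\log N$, the relevant model accuracy is $N^{-b(a)}$, where

$$
b(a)=\min_{0\le p\le 2}\ \frac{1+a\max(\Lambda(p),0)}{p+d/s}. \tag{1}
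$$

At $a=0$ this is Stone's regression exponent $s/(2s+d)$. For a chaotic source it rises to $s/d$, the exponent of interpolation from noiseless samples. Non-chaotic sources can lie strictly between the two.

The mechanism is as follows. A system that contracts on average can still expand under rare action sequences. An error of size $\delta$ is amplified to order one about once in $\delta^{-\kappa}$ steps, where $\Lambda(\kappa)=0$. At test time such a burst ends the prediction. During training it acts as a measurement of precision $\delta$. A model of accuracy $\delta$ has about $\delta^{-d/s}$ coefficients, and each costs either one burst or $\delta^{-2}$ ordinary measurements, whichever is cheaper.

The main difficulty is that a burst mixes the errors of many steps, and these may cancel. We handle this by comparing three trajectories, two of which follow the true system. Our lower bounds apply to every predictor, including those that are not iterated transition models.

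## II. Problem Statement

The state space $\mathcal X$ is the cube $[0,1]^n$ or the torus $\mathbb R^n/\mathbb Z^n$, with distance written $|x-x'|$. Actions lie in $[0,1]^m$. Fix $s>1$, and put $d=n+m$ and $\alpha=d/s$.

The source $f_S(x,\mu)$ is a known map of Hölder class $C^s$. On the cube we assume that it takes interior values. The target is an unknown member of

$$
\mathcal F_\rho=\{f_S+g:\ \|g\|_{C^s}\le\rho\}.
$$

The case $s=2$ is the Lipschitz-gradient setting of [1]. As there, $f^t(x)$ is the state after $t$ actions, which are left out of the notation.

An *episode* starts at a uniformly random state $x_0$ and follows $x_{t+1}=f(x_t,\mu_t)$ with independent uniform actions. The learner sees $x_0$, the actions, and

$$
y_t=\iota(x_t)+\sigma\xi_t,\qquad t\ge1 .
$$

Here $\sigma>0$ is fixed and the $\xi_t$ are independent standard Gaussian vectors. The sensor $\iota$ is the identity on the cube and $(\cos2\pi x_i,\sin2\pi x_i)_{i\le n}$ on the torus. It is bi-Lipschitz in both cases.

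For $a\in[0,\infty]$, an *$a$-learner* divides $N$ steps in advance into independent episodes of length at most $1+a\log N$. An $\infty$-learner may use any lengths. A $0$-learner sees $N$ single transitions with exact inputs, so it suffers no bias from noisy regressors.

At test time the learner receives the start and actions of a fresh episode and outputs predictions $\hat x_t$ by any rule. The time before divergence is

$$
\tau=\min\{t\ge1:\ |\hat x_t-x_t|>\epsilon\}.
$$

We study its size in probability, for the worst target in $\mathcal F_\rho$. For an estimated transition model we also study $\|\hat f-f\|_p^p=\int|\hat f-f|^p\,dx\,d\mu$.

## III. Related Works

### A. Multi-step Training

Multi-step objectives are a common remedy for compounding error [1], [2], although long rollouts make the loss harder to optimize [3]. Somalwar et al. [4] compare the alternatives for linear systems. With process noise and exact state observations, single-step fitting is the most efficient. With partial or noisy observations, multi-step predictors can reduce its bias. Our separation has a different cause: it is a gap in the information carried by the data, and it changes the exponent of $N$.

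### B. Rates for Learning Dynamical Models

Stone [5] established the optimal rates of nonparametric regression. The closest dynamical setting is the stubble model of Schötz [6], which has many noisy trajectories from known starts. Minimax rates are obtained there for a bounded number of observations per trajectory. It is also known that sensitivity can produce unusually precise estimates of finitely many parameters [7]. We know of no earlier nonparametric minimax rate that quantifies this effect as a function of trajectory length.

### C. Moment Lyapunov Exponents

The function $\Lambda$ is classical in stochastic stability [8]. Its root governs the tails of random linear recursions [9], and Baxendale and Stroock [10] related it to the probability that nearby trajectories of a stochastic flow separate. The burst probability $\delta^\kappa$ and the martingale method in Lemmas 3 and 4 come from that literature. Lemma 5 uses the usual exponential change of measure. Our statistical tools are the Barron–Cover argument [11] and a distance-based Fano inequality [12].

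## IV. Proposed Analysis

We first show what no learner can do.

**Definitions.** Let $J_t(x)$ be the Jacobian of $f_S^t$ at $x$ under random actions. For a unit vector $v$ and $p\ge0$, set

$$
\lambda=\lim_{t\to\infty}\tfrac1t\,\mathbb E\log|J_t(x)v|,\qquad
\Lambda(p)=\lim_{t\to\infty}\tfrac1t\log\mathbb E|J_t(x)v|^p .
$$

Write $\Lambda_+=\max(\Lambda,0)$ and $\kappa=\sup\{p\ge0:\Lambda(p)\le0\}$.

**Assumptions.** These concern only the source.

- **A1.** The matrix $\partial_xf_S$ is invertible everywhere.
- **A2.** For some $k_0$, the derivative of $x_{k_0}$ with respect to $(\mu_0,\dots,\mu_{k_0-1})$ has rank $n$ everywhere.
- **A3.** The limits above exist uniformly in $(x,v)$ and do not depend on $(x,v)$.

A2 is controllability of the linearization, and it allows underactuation. Given A1, A3 holds if at some fixed time the laws of $(x_t,\operatorname{span}J_tv)$ from different $(x,v)$ are within a constant factor of each other. Indeed, the supremum of $\mathbb E|J_tv|^p$ over $(x,v)$ is submultiplicative, the infimum is supermultiplicative, and their ratio is then bounded. The limit defining $\lambda$ follows from Doeblin's theorem.

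The function $\Lambda$ is convex and $\Lambda(0)=0$. Jensen's inequality, submultiplicativity and Hoeffding's lemma give, for every $t$,

$$
p\lambda\le\Lambda(p)\le \tfrac pt\sup_{x,v}\mathbb E\log|J_tv|+O(p^2t).
$$

Hence $\Lambda'(0+)=\lambda$. If $\lambda>0$, then $\kappa=0$. If $\lambda<0$, then $\kappa>0$, and $\Lambda$ is negative on $(0,\kappa)$ and positive on $(\kappa,\infty)$.

Define $b=b(a)$ by (1) for finite $a$, and put $b(\infty)=1/(\min(\kappa,2)+\alpha)$. The function $b$ is continuous on $[0,\infty)$, nondecreasing, and at most $b(\infty)$. It is constant if $\kappa\ge2$. If $\kappa<2$ and $\lambda\ne0$, comparing $\Lambda$ with its right tangent at $\kappa$ shows that

$$
b(a)=b(\infty)\quad\Longleftrightarrow\quad a\ge a_*:=\frac1{(\kappa+\alpha)\Lambda'(\kappa+)} . \tag{2}
$$

For $\eta>0$, define

$$
T_\pm=\begin{cases}N^{\kappa b\pm\eta}&\text{if }\lambda<0\text{ and }\kappa<\infty,\\[2pt] (b/\lambda\pm\eta)\log N&\text{if }\lambda>0.\end{cases} \tag{3}
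$$

**Theorem 1.** *Assume A1–A3. Fix $\eta>0$ and $a\in[0,\infty]$, with $\lambda\neq0$ if $a=\infty$. For all sufficiently small $\rho,\epsilon>0$, every sequence of $a$-learners satisfies the following.*

1. *For each $p>0$ and all large $N$, $\ \sup_{f\in\mathcal F_\rho}\mathbb E\|\hat f-f\|_p^p\ge N^{-p(b+\eta)}$.*
2. *In either case of (3), $\ \inf_{f\in\mathcal F_\rho}\mathbb P(\tau>T_+)\to0$.*

The proof needs four lemmas. Throughout, $\rho$ is small and $L\ge1$ is a Lipschitz constant in $x$ for all members of $\mathcal F_\rho$. Constants $c,C$ may depend on all fixed parameters, but not on $N$, $\delta$, time, the members of $\mathcal F_\rho$ or the start states. Compared trajectories always share their actions, and $e_t$ denotes their distance.

**Lemma 1.** *There is $C_0\ge1$ such that, for every $f\in\mathcal F_\rho$, the state $x_t$ has density at most $C_0$. This holds for $t\ge k_0$ from any start, and for all $t$ from a uniform start.*

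*Proof.* Cover the compact set of $(x_0,\mu_0,\dots,\mu_{k_0-1})$ by finitely many small boxes. By A2, on each box the derivative of $x_{k_0}$ in some $n$ action coordinates stays close to a fixed invertible matrix. With the other coordinates fixed, the map is then injective with determinant bounded away from zero. This persists for small $\rho$. Change of variables bounds the density at time $k_0$, and the Markov property covers later times. For $t<k_0$ and a uniform start, use A1 and the coordinates of $x_0$ instead. ∎

Put $\bar p=\kappa+2$ if $\kappa<\infty$, and $\bar p=2$ otherwise.

**Lemma 2.** *For every $\zeta>0$ there are a block length $k$, a cube of actions $V=[0,1/j]^m$ with $j\in\mathbb N$, and $\epsilon_1\in(0,1/4]$ with the following property for small $\rho$. Let $f\in\mathcal F_\rho$ and $0<|x-x'|\le\epsilon_1$, and put*

$$
R=|f^k(x)-f^k(x')|/|x-x'| .
$$

*Let $G$ be the event that none of the $k$ actions lies in $V$. Then $|\log R|\le C$, $\ |\mathbb E\log R-k\lambda|\le k\zeta$, and for all $p\in[0,\bar p]$,*

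$$
e^{k(\Lambda(p)-\zeta)}\le\mathbb E[R^p1_G]\le\mathbb ER^p\le e^{k(\Lambda(p)+\zeta)} .
$$

*Proof.* By A1, the functions $p\mapsto t^{-1}\log\mathbb E|J_tv|^p$ are uniformly Lipschitz. The convergence in A3 is therefore uniform on $[0,\bar p]$. Choose $k$ so that the claims hold with $|J_kv|$ in place of $R$, with $\zeta/2$ in place of $\zeta$, and without $1_G$. For $v$ the direction from $x$ to $x'$, the ratio $R/|J_k(x)v|$ tends to one uniformly as $\rho,\epsilon_1\to0$. Finally, $\mathbb P(G^c)\le k|V|$ can be made arbitrarily small. ∎

In each proof below, $\zeta$ is chosen sufficiently small after the other exponents. Then $\rho$ is taken small and $\epsilon\le\epsilon_1/2$. For $0<r\le1$ define

$$
\psi_\ell(r)=\min_{0\le p\le2}r^pe^{\ell\Lambda_+(p)},\qquad \psi_\ell(0)=0 .
$$

This function will measure how visible an error $r$ is in an episode of length $\ell$. For finite $a$ and $\ell=1+\lfloor a\log N\rfloor$, definition (1) gives

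$$
N^{\alpha b-1}\le\psi_\ell(N^{-b})\le CN^{\alpha b-1}. \tag{4}
$$

**Lemma 3.** *Run $f,f'\in\mathcal F_\rho$ from the same start, and let $x_t$ be the trajectory of $f$. Put $g=f'-f$ and $W_p=\sup_t\mathbb E|g(x_t,\mu_t)|^p$. Let $\tau$ be the first time that $e_t>\epsilon$. For $0<p\le\bar p$,*

$$
\mathbb P(\tau\le T)\le CTW_p\sum_{0\le j<T}e^{j(\Lambda(p)+2\zeta)} . \tag{5}
$$

*If $\|g\|_\infty\le\delta\le1$, then for $t\le\ell$,*

$$
\mathbb Ee_t^2\le C\ell^2e^{2\zeta\ell}\psi_\ell(\delta). \tag{6}
$$

*Proof.* Let $w_t=\sum_{u=t}^{t+k-1}|g(x_u,\mu_u)|$, and let $R$ be the block ratio for $f'$ at the two states at time $t$. Comparing both trajectories with the $f'$-trajectory from $x_t$ gives

$$
|e_{t+k}-Re_t|\le L^kw_t,\qquad e_{t+i}\le L^k(e_t+w_t)\quad(0\le i\le k), \tag{7}
$$

where $Re_t=0$ if $e_t=0$. Uniformly in $p\le\bar p$, we have $(u+w)^p\le e^{k\zeta}u^p+Cw^p$ for $u,w\ge0$. So $z_j=\mathbb E[e_{jk}^p;\tau>jk]$ satisfies $z_0=0$ and

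$$
z_{j+1}\le e^{k(\Lambda(p)+2\zeta)}z_j+CW_p . \tag{8}
$$

With the second part of (7), this yields

$$
\mathbb E[e_t^p;\tau\ge t]\le CW_p\sum_{0\le j<t}e^{j(\Lambda(p)+2\zeta)} .
$$

Markov's inequality gives (5). For $p\le2$ we have $e_t^2\le Ce_t^p1_{\tau\ge t}+C1_{\tau<t}$. Taking expectations and the infimum over $p$ gives (6). ∎

A model error need not cause divergence, because later errors may cancel it. The next lemma excludes this by confining the error to the rare actions in $V$.

**Lemma 4.** *Let $f,f'\in\mathcal F_\rho$ agree outside $\mathcal X\times V$, with $\|f-f'\|_\infty\le C\delta$. Suppose $|f-f'|\ge\delta$ on a subset of $\mathcal X\times V$ of relative measure at least $1-1/(2C_0)$. From any two starts, let $\tau'$ be the first time that $e_t>\epsilon_1$. Uniformly, as $\delta\to0$:*

1. *If $p\le\bar p$ and $\Lambda(p)>2\zeta$, then $\mathbb P(\tau'>\delta^{-p}\log^2(1/\delta))\to0$.*
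2. *If $\lambda>3\zeta$, then $\mathbb P(\tau'>\log(1/\delta)/(\lambda-3\zeta))\to0$.*

*Proof.* Let $\Lambda(p)>2\zeta$ and $2\le D\le\epsilon_1/\delta$. We claim that, from any pair of states, the distance exceeds $D\delta$ within $C\log D$ steps with probability at least $cD^{-p}$.

By Lemma 1, $(x_{k_0},\mu_{k_0})$ lies in the given subset with probability at least $|V|/2$. On this event $\delta\le e_{k_0+1}+Le_{k_0}$. The distance therefore reaches $\delta/(2L)$ at a stopping time no later than $k_0+1$. Restart the clock there, and suppose the distance is still at most $D\delta$.

By Lemma 2, the process

$$
e^{-jk\zeta}\,e_{jk}^p\,1\{\text{no action in $V$ before time } jk\}
$$

is a submartingale until the first block end at which the distance exceeds $D\delta$. If $\pi$ is the probability that this happens within $K$ blocks, optional stopping gives

$$
(\delta/2L)^p\le\pi(L^kD\delta)^p+e^{-Kk\zeta}(D\delta)^p .
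$$

Taking $K=\lceil C\log D\rceil$ proves the claim. Applying it to successive windows with $D=\epsilon_1/\delta$ proves part 1.

For part 2, take $p=1$ and $D=\sqrt{\log(1/\delta)}$. By the claim, the distance exceeds $D\delta$ in time $o(\log(1/\delta))$ with probability tending to one. Restart the clock there.

Fix a large constant $D_0$. By (7) and Lemma 2, while the distance lies in $[D_0\delta,\epsilon_1]$ its logarithm has bounded block increments with conditional mean at least $k(\lambda-2\zeta)$. Since $D/D_0\to\infty$, Azuma's inequality summed over $j$ shows that, with probability tending to one,

$$
\log e_{jk}\ge\log(D_0\delta)+jk(\lambda-5\zeta/2)
$$

up to and including the exit from that interval. The exit is thus through the top, within the stated time. ∎

*Proof of Theorem 1.* Put $\delta=N^{-b-\eta'}$, with $\eta'\in(0,\eta)$ sufficiently small.

**A family of targets.** Let $\theta=1/(4C_0)$ and $B=\lceil2/\theta\rceil$. Tile $\mathcal X\times V$ by $M$ cubes of side $h\asymp\delta^{1/s}$, so that $M\asymp\delta^{-\alpha}$. Let $\varphi_j$ be rescaled copies of one smooth $[0,1]$-valued bump, supported inside cube $j$ and equal to one on a fraction $1-\theta$ of it. Fix a unit vector $v$. For $\omega$ uniform on $\{1,\dots,B\}^M$, set

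$$
f_\omega=f_S+\delta\sum_j\omega_j\varphi_j\,v .
$$

The perturbation has $C^s$ norm at most $C\delta h^{-s}$. Thus $f_\omega\in\mathcal F_\rho$ when $h/\delta^{1/s}$ is large enough.

Call two indices *far* if they agree in at most $\theta M$ places. A far pair of targets satisfies the hypotheses of Lemma 4.

**The information in the data.** Let $U$ collect the training starts and actions, and let $Y$ collect the observations. We show that

$$
I:=I(\omega;Y\mid U)=o(M). \tag{9}
$$

Mutual information is at most the mean relative entropy to any reference law. With the source as reference, $I\le C\sum\mathbb Ee_t^2$, where the sum runs over all $N$ steps and $e_t$ compares $f_\omega$ with $f_S$.

If $a<\infty$, then (4) and (6) give $I\le N^{\alpha b+2a\zeta+o(1)}$. This is $o(M)$ when $2a\zeta<\alpha\eta'$.

If $a=\infty$ and $\lambda>0$, then $I\le CN$, while $M\asymp N^{1+\alpha\eta'}$.

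If $a=\infty$ and $\lambda<0$, the two trajectories might stay apart after a burst, so we change the reference. Choose $0<p<\min(\kappa,2)$ with $(p+\alpha)(b+\eta')>1$, and require $\Lambda(p)+2\zeta<0$. In each episode let $\bar x_t$ follow $f_S$ from $x_0$. At any block end where $|\bar x_t-x_t|>\epsilon_1$, replace $\bar x_t$ by the point nearest $x_t$ in a fixed $\delta$-net of $\mathcal X$ of size $O(\delta^{-n})$. Let $Z$ record these replacements.

A replacement only decreases the distance, and every block now starts within $\epsilon_1$. Hence (8) holds without stopping. Together with (7), it gives $\mathbb E|\bar x_t-x_t|^p\le C\delta^p$ at all times, both before and after replacement.

Each block therefore has a replacement with probability at most $C\delta^p$, and $Z$ has entropy $H(Z)\le CN\delta^p\log(1/\delta)$. Since $\bar x$ is a function of $(U,Z)$,

$$
I\le H(Z)+I(\omega;Y\mid U,Z)\le H(Z)+C\sum\mathbb E|\bar x_t-x_t|^2\le CN\delta^p\log(1/\delta).
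$$

This is $o(M)$, which proves (9).

**Consequences.** Draw $\omega'$ from the posterior, conditionally independently of $\omega$ given the data. Two independent uniform indices fail to be far with probability at most $e^{-\theta^2M/2}$, by Hoeffding's inequality. Data processing then gives

$$
\mathbb P(\omega,\omega'\text{ not far})\le\frac{I+\log2}{\theta^2M/2}\to0 .
$$

Far pairs satisfy $\|f_\omega-f_{\omega'}\|_p^p\ge c\delta^p$ for each $p>0$. Any estimate has the same expected error against $f_\omega$ as against $f_{\omega'}$, so that error is at least $c\delta^p$. This proves part 1.

For part 2, condition on the data, the learner's randomness and the test inputs. The events that the prediction stays within $\epsilon$ of the trajectories of $f_\omega$ and of $f_{\omega'}$ are then independent and equally likely. If both occur, those trajectories stay within $2\epsilon\le\epsilon_1$. Jensen's inequality gives

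$$
\mathbb P(\tau>T_+)^2\le\mathbb P(\omega,\omega'\text{ not far})+\max_{\text{far pairs}}\mathbb P(\tau'>T_+).
$$

The last term tends to zero by Lemma 4. If $\lambda<0$, use $p>\kappa$ with $p(b+\eta')<\kappa b+\eta$. If $\lambda>0$, require $(b+\eta')/(\lambda-3\zeta)<b/\lambda+\eta$. The average success probability over $\omega$ thus tends to zero, and so does the infimum. ∎

## V. Algorithm

We now match these bounds. The first algorithm is the trajectory fine-tuning of [1], with equal weights, logarithmic length, and a search restricted to $\mathcal F_\rho$.

> **Algorithm 1: Trajectory fine-tuning with parameter $a<\infty$**
>
> 1. Set $\ell=1+\lfloor a\log N\rfloor$ and $\delta=N^{-b(a)}$.
> 2. Collect $N_e=\lfloor N/\ell\rfloor$ episodes of length $\ell$.
> 3. Take a smallest $\delta$-net $\mathcal N\subset\mathcal F_\rho$ in the uniform norm.
> 4. Return $\hat f\in\mathcal N$ minimizing $\sum_{\text{episodes}}\sum_{t=1}^{\ell}|y_t-\iota(\hat f^t(x_0))|^2$.
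> 5. Predict by $\hat x_t=\hat f^t(x_0)$.

By the Kolmogorov–Tikhomirov bound [13], $\log|\mathcal N|\le C\delta^{-\alpha}$. Put $q=1/b-\alpha$, so that $b=s/(qs+d)$ and $\min(\kappa,2)\le q\le2$.

**Theorem 2.** *Assume A1–A3, and fix $\eta>0$ and $a\in[0,\infty]$. For all sufficiently small $\rho,\epsilon>0$, the following hold.*

1. *If $a<\infty$ and $q>0$, Algorithm 1 satisfies $\sup_{f\in\mathcal F_\rho}\mathbb E\|\hat f-f\|_q^q\le N^{-q(b-\eta)}$ for all large $N$.*
2. *In either case of (3), some $a$-learner returns a model in $\mathcal F_\rho$ whose rollouts satisfy $\inf_{f\in\mathcal F_\rho}\mathbb P(\tau>T_-)\to1$. For $\kappa\le2$ it is Algorithm 1 with a finite parameter $a'\le a$. For $\kappa>2$ it is one-step regression.*

The first step is a converse to (6): the true system amplifies every displacement by the predicted amount.

**Lemma 5.** *Two trajectories of the same $f\in\mathcal F_\rho$, started at distance $r\le1$, satisfy*

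$$
\mathbb E\min\Big(1,\max_{0\le t<\ell}e_t^2\Big)\ge c\,e^{-2\zeta\ell}\psi_\ell(r).
$$

*Proof.* Since $\psi_\ell\le1$, we may assume $0<r\le\epsilon_1$. Put $A=\log(1/r)$. The function $t\Lambda(p)-pA$ is convex in $p$ and linear in $t$, so the minimax theorem gives

$$
\log\psi_\ell(r)=\max_{0\le t\le\ell}\ \min_{0\le p\le2}\,(t\Lambda(p)-pA).
$$

Rounding a maximizer yields an integer $K\ge0$ with $Kk<\ell$ and

$$
\min_{0\le p\le2}(Kk\Lambda(p)-pA)\ge\log\psi_\ell(r)-C. \tag{10}
$$

If $K=0$, then $\psi_\ell(r)\le Cr^2$ and the term $t=0$ suffices.

Otherwise run the pair for $K$ blocks. Whenever a block would start at distance above $\epsilon_1$, replace the pair by a fixed pair at distance $\epsilon_1$. Let $R_j$ be the block ratios and $S=\sum_j\log R_j$. The original pair satisfies

$$
\max_{t<\ell}e_t\ge\min(\epsilon_1,re^S)\ge\epsilon_1e^{-(A-S)_+}.
$$

Write $\mathbb E_j$ for expectation given the blocks before $j$. Let $p_j$ be the smallest minimizer on $[0,2]$ of

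$$
\phi_j(p)=\log\mathbb E_jR_j^p-pA/K .
$$

Define a law $\mathbb Q$ by giving block $j$ the conditional density $R_j^{p_j}/\mathbb E_jR_j^{p_j}$. Under $\mathbb Q$, let $\beta_j$ be the conditional mean of $\log R_j$, and let $h_j$ be the conditional relative entropy of the block. Then

$$
\phi_j'(p_j)=\beta_j-A/K,\qquad h_j=p_j\phi_j'(p_j)-\phi_j(p_j).
$$

The derivative is nonnegative if $p_j=0$, zero if $0<p_j<2$, and nonpositive if $p_j=2$. In all three cases,

$$
h_j+2(A/K-\beta_j)_+=-\phi_j(p_j).
$$

Changing measure and applying Jensen's inequality,

$$
\begin{aligned}
\log\mathbb Ee^{-2(A-S)_+}&\ge-2\,\mathbb E_{\mathbb Q}(A-S)_+-\sum_j\mathbb E_{\mathbb Q}h_j\\
&\ge\sum_j\mathbb E_{\mathbb Q}\phi_j(p_j)-2\,\mathbb E_{\mathbb Q}\Big|S-\sum_j\beta_j\Big| .
\end{aligned}
$$

By Lemma 2 and (10), the first term is at least $\log\psi_\ell(r)-\zeta\ell-C$. The second involves a martingale with bounded increments, so its size is at most $C\sqrt K\le\zeta\ell+C$. ∎

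We also need a standard least-squares bound, in the form of [11].

**Lemma 6.** *Let $Y_i=F(U_i)+\sigma\xi_i$, $i\le N_e$, be i.i.d. samples in any dimension, with standard Gaussian $\xi_i$ independent of $U_i$. Let $\hat F$ be the least-squares fit in a finite class $\mathcal N$. For a fresh input $U$,*

$$
\mathbb E\min(1,|\hat F(U)-F(U)|^2)\le C_\sigma\Big(\min_{F'\in\mathcal N}\mathbb E|F'(U)-F(U)|^2+\frac{\log|\mathcal N|}{N_e}\Big).
$$

*Proof.* Let $\Delta(F')$ be the total squared loss of $F'$ minus that of $F$. Put $H(F')=1-\mathbb Ee^{-|F'(U)-F(U)|^2/8\sigma^2}$. A Gaussian integral gives

$$
\mathbb Ee^{-\Delta(F')/4\sigma^2}=(1-H(F'))^{N_e}\le e^{-N_eH(F')}.
$$

Summing over the class, $\mathbb E\exp\big(N_eH(\hat F)-\Delta(\hat F)/4\sigma^2\big)\le|\mathcal N|$. Now apply Jensen's inequality, use $\Delta(\hat F)\le\Delta(F')$, and note that $1-e^{-u}\ge\min(1,u)/2$. ∎

*Proof of Theorem 2.* For $f'\in\mathcal F_\rho$ and a uniform start, put

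$$
\mathcal H(f')=\mathbb E\min\Big(1,\max_{t\le\ell}|f'^t(x_0)-f^t(x_0)|^2\Big).
$$

Apply Lemma 6 with whole episodes as samples. By (6), the net point nearest $f$ contributes at most $C\ell^3e^{2\zeta\ell}\psi_\ell(\delta)$. By (4), $\psi_\ell(\delta)\asymp\delta^{-\alpha}/N=\delta^q$. Therefore

$$
\mathbb E\mathcal H(\hat f)\le N^{2a\zeta+o(1)}\delta^q . \tag{11}
$$

**From trajectory error to transition error.** Fix $f'$, and put $z=f(x_0,\mu_0)$ and $z'=f'(x_0,\mu_0)$. Under the remaining actions,

$$
|f^t(z)-f^t(z')|\le|f^t(z)-f'^t(z')|+|f'^t(z')-f^t(z')| .
$$

The first term on the right is the rollout error from $x_0$. The second is the rollout error from $z'$, which has density at most $C_0$ and is independent of the remaining actions. The left side compares two trajectories of the true system, so Lemma 5 applies to it with $r=|z-z'|$. We obtain

$$
\int\psi_\ell(|f'-f|)\,dx\,d\mu\le Ce^{2\zeta\ell}\,\mathcal H(f'). \tag{12}
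$$

For $r=\delta^u$ with $0\le u\le1$, and any $p\in[0,2]$, (4) gives

$$
r^pe^{\ell\Lambda_+(p)}\ge\big(\delta^pe^{\ell\Lambda_+(p)}\big)^u\ge r^q .
$$

Thus $r^q\le\delta^q+\psi_\ell(r)$ on $[0,1]$. Combining this with (11) and (12),

$$
\mathbb E\|\hat f-f\|_q^q\le N^{4a\zeta+o(1)}\delta^q. \tag{13}
$$

This proves part 1 when $4a\zeta<q\eta$.

**From transition error to the horizon.** By Lemma 1, the quantity $W_p$ in (5) is at most $C_0\|\hat f-f\|_p^p$. For $0<p\le q$, its expectation is at most $N^{-pb+4a\zeta+o(1)}$, by (13) and Jensen's inequality. There are three cases.

Suppose $\lambda<0$ and $\kappa\le2$. Since $b(\infty)$ is attained at a finite parameter, we may assume $a<\infty$. Take $p<\kappa\le q$ close to $\kappa$, and require $\Lambda(p)+2\zeta<0$. The sum in (5) is then bounded, so

$$
\mathbb P(\tau\le T_-)\le T_-N^{-pb+4a\zeta+o(1)}\to0 .
$$

Suppose $\lambda>0$. By (2) and continuity, we can decrease $a$ to a finite value with $q>0$ while changing $b$ arbitrarily little. Choose $p\in(0,q]$ with $\Lambda(p)/p$ close to $\lambda$, and then $\zeta$ much smaller than $p$. For $T_->0$, (5) gives

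$$
\mathbb P(\tau\le T_-)\le e^{T_-(\Lambda(p)+2\zeta)}N^{-pb+4a\zeta+o(1)}\to0 .
$$

Finally, suppose $2<\kappa<\infty$, so that $b=s/(2s+d)$. Single transitions form a Gaussian regression problem for $\iota\circ f$ with uniform design on a cube. Over a $C^s$ ball, that problem has estimators with uniform error $O_{\mathbb P}((\log N/N)^{s/(2s+d)})$ [5], [14]. Choose $\hat f$ in the $N^{-b}$-net so that $\iota\circ\hat f$ is uniformly closest to such an estimator. Then $\|\hat f-f\|_\infty\le N^{-b+o(1)}$ with probability tending to one. Apply (5) with $p<\kappa$ close to $\kappa$. ∎

**Corollary.** *Assume A1–A3 and either case of (3). In the sense of Theorems 1 and 2, trajectories give a better horizon rate than single transitions if and only if $\Lambda(2)>0$. When they do, $a$-learners attain the unrestricted optimal rate if and only if $a\ge a_*$.*

*Proof.* We have $b(\infty)>b(0)$ exactly when $\kappa<2$, that is, when $\Lambda(2)>0$. The rest is (2). ∎

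These models also keep the source's Lyapunov bound, as sought in [1], up to the small slack $\zeta$. Letting $x'\to x$ in Lemma 2 and using the martingale law of large numbers shows that every member of $\mathcal F_\rho$ has exponent at most $\lambda+\zeta$ almost surely. By Theorem 1, leaving this class cannot improve the rate.

Algorithm 1 uses many resets to exactly known states. For a non-chaotic source that forgets its start, neither the resets nor the exact states are needed. Call the source *synchronizing* if any two states can be brought arbitrarily close by a common finite action sequence.

> **Algorithm 2: Fine-tuning without known states**
>
> 1. Fix a state $x^*$. Set $\ell=\lceil a_1\log N\rceil$ and $\delta=N^{-1/(\kappa+\alpha)}$.
> 2. For $f'\in\mathcal F_\rho$, regard $F_{f'}=f'^\ell(x^*)$ as a function of $\ell$ actions.
> 3. Cut one trajectory into segments of length $\ell$. Keep the actions and the last observation of each.
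> 4. Fit $\iota\circ F_{\hat f}$ to these data by least squares over a smallest $\delta$-net of $\mathcal F_\rho$.
> 5. Predict $x_t$ by applying $F_{\hat f}$ to the preceding $\ell$ actions.

**Theorem 3.** *Assume A1–A3, $\lambda<0$ and $\kappa\le2$, and let the source be synchronizing. For every $\eta>0$ there is $a_1$ such that the following holds for small $\rho$ and every $\epsilon>0$. Given one trajectory of length $N$, Algorithm 2 predicts a fresh trajectory within $\epsilon$ at all times*

$$
\ell\le t\le N^{\kappa s/(\kappa s+d)-\eta}
$$

*with probability tending to one. This is uniform over $f\in\mathcal F_\rho$ and the unknown training and test starts.*

*Proof.* Fix $p<\kappa$ close to $\kappa$, and require $\gamma=e^{k(\Lambda(p)+\zeta)}<1$. For two source trajectories, let $\nu$ be the first $j\ge0$ with $e_{jk}>\epsilon_1$. Lemma 2 gives $\mathbb E[e_{jk}^p;\nu\ge j]\le\gamma^je_0^p$, and hence $\mathbb P(\nu=j)\le\epsilon_1^{-p}\gamma^je_0^p$. Let $u_j$ be the supremum of $\mathbb Ee_{jk}^p$ over all pairs of starts. Then

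$$
\mathbb Ee_{Kk}^p\le e_0^p\Big(\gamma^K+\epsilon_1^{-p}\sum_{j<K}\gamma^ju_{K-j}\Big). \tag{14}
$$

The $u_j$ are bounded, so $\mathbb Ee_t^p\le Ce_0^p$ for all $t$.

Fix $r>0$. By synchronization, continuity and compactness, every pair comes within $r$ in a bounded time with probability bounded below. Repeating the attempt gives $\limsup u_j\le Cr^p$. Thus $u_j\to0$, and the bracket in (14) is at most $1/4$ for some $K$.

The Lipschitz constant of $f^{Kk}-f_S^{Kk}$ tends to zero uniformly with $\rho$. For small $\rho$, we therefore have $\mathbb Ee_{Kk}^p\le e_0^p/2$ for every $f\in\mathcal F_\rho$ and every pair of starts. The argument for (8) now needs no stopping. For any $f,f'\in\mathcal F_\rho$ and any two starts, it gives

$$
\mathbb Ee_t^2\le C\,\mathbb Ee_t^p\le C\big(e^{-ct}+\|f-f'\|_\infty^p\big). \tag{15}
$$

Choose $a_1$ so that $e^{-c\ell}\le N^{-2}$. By (15) with $f'=f$, the retained data have relative entropy $O(1/N)$ from i.i.d. regression data with regression function $\iota\circ F_f$. We may replace them by such data at a cost $o(1)$ in probability. Lemma 6 and (15) then give

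$$
\mathbb E|F_{\hat f}-F_f|^2\le C(\delta^p+\ell\delta^{-\alpha}/N)\le C\delta^p,
$$

because $\delta^{-\alpha}/N=\delta^\kappa$.

By (15) again, the prediction has mean square error at most $C\delta^p$ at each time $t\ge\ell$. Markov's inequality and a union bound make the failure probability up to time $T$ at most $CT\delta^p+o(1)$. This tends to zero for the stated $T$. ∎

The exponent in Theorem 3 is optimal for small $\rho$ and $\epsilon$. Lemma 4 holds from any pair of states, so the proof of Theorem 1 is unchanged if the first $\ell$ test steps are ignored.

## VI. Evaluation

We evaluate the formulas on two sources on the circle, where $\Lambda$ can be computed exactly. We take $s=2$ and $d=2$, and omit the slack $\eta$.

The first is the residual map

$$
f_S(x,\mu)=x+\mu+\frac{\beta}{2\pi}\sin2\pi x,\qquad0<\beta<1 .
$$

Its states $x_1,x_2,\dots$ are independent and uniform. A1–A3 hold, with

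$$
\lambda=\log\frac{1+\sqrt{1-\beta^2}}2<0,\qquad\Lambda(p)=\log\int_0^1(1+\beta\cos2\pi x)^p\,dx .
$$

Thus $\kappa=1$ for every $\beta$. The source is also synchronizing: one action moves both states off $0$, and zero actions then take them toward $1/2$.

The second is $f_S(x,\mu)=2x+\mu$. Here $\Lambda(p)=p\log2$ and $b(a)=\min\{1,(1+2a\log2)/3\}$.

| Source | Horizon from single transitions | Horizon from trajectories |
|---|---|---|
| Residual map, $\lambda<0$ | $N^{1/3}$ | $N^{1/2}$ |
| Doubling map, $\lambda>0$ | $\frac13\log_2N$ | $\log_2N$ |

In the first example, a horizon $T$ costs $T^2$ steps of trajectory data and $T^3$ single transitions. Varying $\beta$ changes $\lambda$ but changes neither exponent.

This example is typical of the circle. If each $f_S(\cdot,\mu)$ is a circle diffeomorphism, then $\int|J_t(x)|\,dx=1$, and so $\Lambda(1)=0$. Every such source satisfying A1–A3 with $\lambda<0$ therefore has $\kappa=1$ and gains from trajectory training.

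## VII. Conclusion

For smooth targets near a source satisfying A1–A3, under random actions, the moment Lyapunov function determines the best horizon rate in both cases of (3). It also determines whether trajectory training helps and how long the training trajectories must be. The bursts that end a prediction are the same events that make trajectories more informative than single transitions.

The algorithms search exponentially large nets, and we do not know whether a polynomial-time method attains the same rates. We have not determined the optimal horizon when $\lambda=0$ or $\kappa=\infty$, and we have not treated process noise or designed training actions. Whether this mechanism accounts for the gains measured on the hands in [1] is an experimental question.

## References

[1] L. Schramm, A. Sintov and A. Boularias, "Learning to transfer dynamic models of underactuated soft robotic hands," arXiv:2005.10418, 2020.

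[2] A. Venkatraman, M. Hebert and J. A. Bagnell, "Improving multi-step prediction of learned time series models," *AAAI*, 2015.

[3] A. H. Ribeiro, K. Tiels, J. Umenberger, T. B. Schön and L. A. Aguirre, "On the smoothness of nonlinear system identification," *Automatica*, vol. 121, 2020.

[4] A. Somalwar, B. D. Lee, G. J. Pappas and N. Matni, "Statistical efficiency of single- and multi-step models for forecasting and control," arXiv:2603.23465, 2026.

[5] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.*, vol. 10, 1982.

[6] C. Schötz, "Nonparametric estimation of ordinary differential equations: Snake and Stubble," arXiv:2407.14989, 2024.

[7] W. Horbelt and J. Timmer, "Asymptotic scaling laws for precision of parameter estimates in dynamical systems," *Phys. Lett. A*, vol. 310, 2003.

[8] L. Arnold, "A formula connecting sample and moment stability of linear stochastic systems," *SIAM J. Appl. Math.*, vol. 44, 1984.

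[9] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

[10] P. H. Baxendale and D. W. Stroock, "Large deviations and stochastic flows of diffeomorphisms," *Probab. Theory Related Fields*, vol. 80, 1988.

[11] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inform. Theory*, vol. 37, 1991.

[12] J. C. Duchi and M. J. Wainwright, "Distance-based and continuum Fano inequalities with applications to statistical estimation," arXiv:1311.2669, 2013.

[13] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[14] X. Chen and T. M. Christensen, "Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions," *J. Econometrics*, vol. 188, 2015.
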